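\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ex}[1]{\mathrm{e}^{#1}}
\newcommand{\ii}{\mathrm{i}}

\title{Faster Sublinear Matching of Noisy Templates in Random Signals\\ by Subsampled Window Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hsieh, Lu and Pei locate an exact template of size $K$ in a random binary signal of size $N$ with $O(N)$ additions, provided that $K^2/\log K$ is at least of order $N$. For templates with a constant fraction of errors, the method of Andoni, Hassanieh, Indyk and Katabi costs about $N/K^{0.4}$ with current matrix multiplication bounds. We give a randomized algorithm that costs $N/K^{2/3}+N^{3/5}$ arithmetic operations, up to a factor $K^{\varepsilon}(\log N)^{O(1)}$, for every constant error rate below $1/2$. The cost drops to $N/K^{0.71}$ for $K\le N^{1/2}$ and to $N/K^{3/4}$ for $K\le N^{2/15}$. The saving is polynomial whenever $K=N^{a}$ with $0<a<1$; for $K=N$ the exponent is unchanged. The signal must have a flat short-time spectrum, as random signals do with high probability. The template may be any vector of energy at most $K$, and the algorithm lists all positions whose normalized correlation exceeds a constant threshold. For random binary signals and errors independent of the signal, it returns exactly the true position with high probability once $K$ exceeds a constant times $\log N$.
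\end{abstract}

\noindent\textbf{Keywords:} Cross-correlation, Matrix multiplication, Sublinear algorithms, Subsampling, Template matching

\section{Introduction}\label{sec:intro}
Template matching asks where a short pattern occurs in a long signal. A typical use is code synchronization in a GPS receiver \cite{gps}. For a template $\bm t\in\mathbb R^K$ and a signal $\bm x\in\mathbb R^N$, one looks for the peaks of the normalized cross-correlation
\begin{equation}\label{eq:corr}
c(s)=\frac1K\sum_{i=0}^{K-1}t_i\,x_{s+i}.
\end{equation}
The FFT gives all values of $c$ in $O(N\log N)$ operations. The difficulty is to find the peaks without reading the whole signal when they have only a small constant height $\rho$. For binary data, height $\rho$ corresponds to a fraction $(1-\rho)/2$ of wrong template entries.

Earlier approaches fall into four groups. Small factors are omitted from the costs.
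\begin{enumerate}
\item[$\bullet$] Aliasing \cite{gps,hlp,jvnc}: The signal is folded to a shorter one before it is correlated. The main theorem of Hsieh, Lu and Pei \cite[Theorem 5]{hlp} treats a random binary signal and an exact template. It uses $O(N)$ additions and $O(K\log K)$ multiplications, and its success bound requires $K^2/\log K=\Omega(N)$. Janakiraman et al.\ \cite{jvnc} allow errors and answer a query in sublinear time, after a sketch of the entire signal has been computed.
\item[$\bullet$] Testing for exact occurrences \cite{jk}: An exact occurrence can be distinguished from constant relative distance at the optimal cost $N/K+\sqrt N$, even for arbitrary strings. This does not cover an arbitrary constant error rate below $1/2$.
\item[$\bullet$] Finding a correlated pair \cite{valiant,kkk,alman}: One correlated pair among $n$ random vectors can be found at cost $n^f$ with $f=2\omega/3$, for every constant $\rho$. Here $\omega$ is the matrix multiplication exponent, and $\omega\le9/4$ \cite{openai} gives $f\le3/2$. Applied to segments of $\bm x$ and $\bm t$ in balanced batches, this costs $N/K^{1/2}+N^{3/4}$. Hashing \cite{kor,ar,alrw} gives exponents that depend on $\rho$. It is preferable for weak noise, and for templates that are very short in terms of $N$ and $\rho$.
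\item[$\bullet$] Folding combined with sampling \cite{ahik}: Andoni, Hassanieh, Indyk and Katabi find the shift of a random code of size $K$ under random noise at cost $K^{f/(1+f)}$. For template matching they obtain $N/K^{0.359}$, which corresponds to $N/K^{1/(1+f)}$. With $f=3/2$ this becomes $N/K^{0.4}$. Theirs is the closest work to ours.
\end{enumerate}

In this paper we find all peaks of constant height in a spectrally flat signal, and in particular in a random signal, at cost
\begin{equation}\label{eq:main}
\frac{N\,(\log N)^{O(1)}}{\min(K,N^{\kappa})^{\beta-\varepsilon}},\qquad
(\kappa,\beta)\in\Big\{\big(\tfrac35,\tfrac23\big),\ \big(\tfrac12,0.71\big),\ \big(\tfrac9{25},\tfrac{25}{34}\big),\ \big(\tfrac2{15},\tfrac34\big)\Big\},
\end{equation}
for any fixed $\varepsilon>0$ (Theorems \ref{thm:main} and \ref{thm:binary}). The exponents do not depend on the noise level. At $K=\sqrt N$, roughly where the guarantee of \cite{hlp} begins, the cost is $N^{0.645}$. The three noise-independent or linear-time bounds above give $N$, $N^{0.75}$ and $N^{0.8}$ there. For random binary signals with independent errors we also give a hashing variant of cost about $N/K^{(1+\rho)/2}+N^{2/(3+\rho)}$, which is faster for weak noise (Theorem \ref{thm:weak}).

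The idea of trading folding against sampling is due to \cite{ahik}. Tensor powers, randomly signed buckets and their comparison by matrix multiplication are due to Valiant \cite{valiant}. Computing the bucket sums themselves by matrix multiplication comes from \cite{kkk,alman}. Reading an address bit by bit from a bucket is standard in sparse recovery; see \cite{pagh}. We add three things.
(1) We downsample by sums over short windows. One sample of the downsampled template then serves the whole signal, and no reduction to cyclic problems of size $K$ is needed.
(2) We sum the signal vectors in two levels with a tensor product in between, which gives the exponent $3/4$.
(3) The analysis uses only a deterministic property of the signal, so the errors may be chosen with knowledge of the signal.

\section{Notations}\label{sec:notations}
We assume $2\le K\le N$. Indices of $\bm x$ are taken modulo $N$, and $t_i=0$ for $i\notin[0,K)$. Intervals consist of integers. We always assume $\sum_i t_i^2\le K$. For $A\ge1$, the signal is \emph{$A$-flat} if
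\begin{equation}\label{eq:flat}
\Big|\sum_{j=0}^{\ell-1}x_{b+j}\ex{\ii\theta j}\Big|\le A\sqrt\ell\qquad\text{for all }b\in\mathbb Z,\ 1\le\ell\le3K,\ \theta\in\mathbb R .
\end{equation}
In particular, $|x_b|\le A$. For a threshold $0<\rho\le1$ we put $\sigma=24A^2/\rho$ and $\lambda=2A\rho^{-1}\log_2N$. We write $\bm u\cdot\bm v=\sum_iu_iv_i$, without conjugation.

Cost counts arithmetic operations on complex numbers, comparisons, evaluations of $\ex{\ii\theta}$, random draws and accesses to single entries. No preprocessing of $\bm x$ is assumed.

Let $\omega(a,b,c)$ be the exponent of the product of shape $n^a\times n^b\times n^c$. Such a product costs $O(n^{\omega(a,b,c)+\eta})$ for every $\eta>0$. The function is symmetric, and $\omega=\omega(1,1,1)$. We use the following extension of \cite{openai}, due to Uzna\'nski \cite{uzn} and to Amanov, van den Berg and Zuiddam \cite[Theorem 1.2]{avz}: for $a\ge b\ge c\ge0$,
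\begin{equation}\label{eq:mm}
\omega(a,b,c)\le\begin{cases}a+b&\text{if }c(a+b)\le ab,\\[2pt] (ab+bc+ca)^2/(4abc)&\text{otherwise.}\end{cases}
\end{equation}

We also use the \emph{median estimate}. Suppose that $\E|Y|^2\le S^2$. Form $O(\log(1/\delta))$ averages, each of $\lceil4S^2/a^2\rceil$ independent copies of $Y$. By the inequalities of Chebyshev and Hoeffding, the median of their moduli is within $a$ of $|\E Y|$ with probability at least $1-\delta$.

\section{Proposed Method}\label{sec:method}
Summing $\bm x$ and $\bm t$ over windows of length $p$ widens each correlation peak to width about $p$ without lowering it much. Only about $N/p$ positions then have to be examined. We write them as differences $b_l-a_k$ of $V$ anchors in the signal and $W$ anchors in the template, and attach a short vector to each anchor. A peak becomes a correlated pair of vectors.

Algorithm \ref{alg} consists of four operations.
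\begin{enumerate}
\item Downsampling: Choose a frequency and the anchors, which define the window sums (Step 2).
\item Fast correlation in low-dimensional space: Sample the window sums, add the resulting vectors in buckets, and compare all buckets (Steps 3--4).
\item Matching position finding: Read one pair of anchors from each pair of buckets (Step 5).
\item Best matching position: Discard weak pairs and test the positions near the others (Steps 6--8).
\end{enumerate}
The parameters are powers of two $p,W,g_1,g_2,g_3$, an integer $d\ge1$ and an even integer $r\ge2$. We put $D=d^r$, $g=g_1g_2g_3$ and $L=pW/2$, and require
\[
pW\le K,\qquad \max(2,g_3,D)\le W .
\]
Let $V$ be the least multiple of $g_1g_2$ with $V\ge N/L+1$.

\begin{algorithm}[t]
\caption{Template Matching by Subsampled Window Sums}\label{alg}
\begin{tabular}{rp{14cm}}
\multicolumn{2}{l}{\textbf{Input:} $\bm x$, $\bm t$, $A$, $\rho$;\quad\textbf{Output:} a list of positions;}\\
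01.&Set $\mathcal C=\emptyset$ and repeat Steps 2--7 independently $\lceil48\sigma\rho^{-1}\ln N\rceil$ times;\\
02.&\quad Draw $\theta$ and the anchors $b_0,\dots,b_{V-1}$;\\
03.&\quad Draw the offsets, signs and template buckets, and compute the sampled window sums;\\
04.&\quad Compute $Z^h_{IJ}$ in Eq.~(\ref{eq:Z}) for all cells $(I,J)$ and address bits $h$;\\
05.&\quad From each cell read the address $(l,k)$ whose bit $h$ is $1$ exactly when $|Z^h_{IJ}|\ge\tau/2$;\\
06.&\quad Keep the valid addresses for which the estimate of $|F(b_l-a_k)|$ is at least $3\rho/32$, but at most $256\sigma^2/\rho^2$ distinct ones for each $l$;\\
07.&\quad For each kept address, add all $s$ with $|s-(b_l-a_k)|\le p/2$ to $\mathcal C$, modulo $N$;\\
08.&Output those $s\in\mathcal C$ for which the estimate of $|c(s)|$ is at least $3\rho/4$.
\end{tabular}
\end{algorithm}

\subsection{Downsampling}
Draw $\theta$ uniformly from $\{\pi q/p:0\le q<2p\}$, and define the window sums
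\[
X(b)=\frac1{\sqrt p}\sum_{j=0}^{p-1}x_{b+j}\ex{\ii\theta j},\qquad
U(a)=\frac1{\sqrt p}\sum_{j=0}^{p-1}t_{a+j}\ex{-\ii\theta j}.
\]
Each value costs $O(p)$ and is computed only when needed. The function $U$ vanishes outside $(-p,K)$. Expanding both sums gives
\begin{equation}\label{eq:F}
F(s):=\frac1K\sum_{o\in\mathbb Z}U(o)X(o+s)=\sum_{|\delta|<p}\Big(1-\frac{|\delta|}p\Big)\ex{\ii\theta\delta}c(s+\delta).
\end{equation}
Thus correlating the window sums is the same as filtering the correlation. This identity takes the place of the commutation of circulant matrices in \cite{hlp}. The random frequency prevents neighboring values of $c$ from cancelling a peak in every round.

The template anchors are $a_k=kp+\lfloor p/2\rfloor$ for $0\le k<W$. For $0\le l<V$, the signal anchor $b_l$ is drawn independently and uniformly from $[lL,(l+1)L)$. We write $F_{lk}=F(b_l-a_k)$.

Fix $m\in[0,N)$ and let $l^*=\lceil m/L\rceil<V$. Whatever the value of $b_{l^*}$, we have $b_{l^*}-m\in[0,pW)$. Hence $k^*=\lfloor(b_{l^*}-m)/p\rfloor$ lies in $[0,W)$, and
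\begin{equation}\label{eq:near}
\delta_0:=m-(b_{l^*}-a_{k^*})\quad\text{satisfies}\quad|\delta_0|\le p/2 .
\end{equation}
Let $P=3A^2K^{-1}\sum_o|U(o)|^2$, which depends on $\theta$. We call $\theta$ \emph{good} for $m$ if $P\le\sigma^2$ and $|F_{l^*k^*}|\ge\rho/8$.

\begin{theorem}\label{thm:down}
Let $\bm x$ be $A$-flat.
\begin{enumerate}
\item[(i)] For every $\theta$ and $b$, $\sum_{k<W}|F(b-a_k)|^2\le P$.
\item[(ii)] For every $\theta$, $l$ and $k$, the mean of $|F_{lk}|^2$ over $b_l$ is at most $2P/W$.
\item[(iii)] If $|c(m)|\ge\rho$, then for every value of $b_{l^*}$ the frequency is good with probability at least $\rho/(4\sigma)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $H(s)=K^{-1}\sum_oU(o)x_{o+s}$. Then $F(s)=p^{-1/2}\sum_{j<p}\ex{\ii\theta j}H(s+j)$, so $|F(s)|^2\le\sum_{j<p}|H(s+j)|^2$. The intervals $[b-a_k,b-a_k+p)$ partition an interval $\mathcal I$ of length $pW\le K$. The values of $H$ on $\mathcal I$ involve at most $3K$ consecutive entries of the periodic sequence $\bm x$. Replace all other entries by zero. By Eq.~(\ref{eq:flat}), the Fourier transform of the resulting sequence is bounded by $A\sqrt{3K}$. Parseval's identity gives
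\[
\sum_{s\in\mathcal I}|H(s)|^2\le K^{-2}\cdot3KA^2\sum_o|U(o)|^2=P .
\]

(ii) The $L$ possible values of $b_l-a_k$ are consecutive, so they are covered by $p$ sets of the form $\{b-a_{k'}:k'<W\}$. By (i), the mean is at most $pP/L=2P/W$.

(iii) We have $\E\,\ex{\ii\theta\delta}=0$ for $0<|\delta|<2p$. Therefore $\E P=3A^2K^{-1}\sum_it_i^2\le3A^2$. Eqs.~(\ref{eq:F}) and (\ref{eq:near}) also give
\[
\E|F_{l^*k^*}|\ge\big|\E[F_{l^*k^*}\ex{-\ii\theta\delta_0}]\big|=(1-|\delta_0|/p)\,|c(m)|\ge\rho/2 .
\]
By (i), $|F_{l^*k^*}|\le\sqrt P$. On the event $P>\sigma^2$ this is at most $P/\sigma$, so that event contributes at most $3A^2/\sigma=\rho/8$ to the mean. The event $|F_{l^*k^*}|<\rho/8$ contributes at most $\rho/8$. For good $\theta$ the value is at most $\sigma$. Hence $\rho/2\le\rho/4+\sigma\Pr[\theta\text{ is good}]$.
\end{proof}

\subsection{Fast correlation in low-dimensional space}
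Let $o$ be uniform in $[-2K,K)$. This range contains every $o$ with $U(o+a_k)\ne0$. Since $|X|\le A$, the variable $Y_{lk}=3U(o+a_k)X(o+b_l)$ satisfies
\begin{equation}\label{eq:sample}
\E_o\,Y_{lk}=F_{lk},\qquad \E_o|Y_{lk}|^2\le P .
\end{equation}
Draw $rd$ independent offsets $o_{ji}$ in this way, common to all anchors. Define vectors in $\mathbb C^D$ by
\[
\bm u_k=\bigotimes_{j=1}^r\Big(\tfrac3d\,U(o_{ji}+a_k)\Big)_{i<d},\qquad
\bm v_l=\bigotimes_{j=1}^r\Big(X(o_{ji}+b_l)\Big)_{i<d}.
\]
Then $M_{lk}=\bm v_l\cdot\bm u_k$ is a product of $r$ independent averages, each of $d$ copies of $Y_{lk}$. A second, independent family of offsets defines $\bm u'_k$, $\bm v'_l$ and $M'_{lk}$.

Split the indices $l$ into consecutive \emph{groups} $G$ of size $g_1$. Split the groups into consecutive \emph{buckets} $I$ of $g_2$ groups. Partition the indices $k$ uniformly at random into buckets $J$ of size $g_3$. A \emph{cell} is a pair $(I,J)$. Draw independent uniform signs $\xi_l,\xi'_l,\zeta_k$.

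The \emph{address} of $(l,k)$ is the concatenation of the binary expansions of $l$ and $k$. It has $B=\lceil\log_2V\rceil+\log_2W$ bits. Let $\chi_h(l,k)\in\{0,1\}$ be bit $h$, and define
\begin{equation}\label{eq:Z}
Z^h_{IJ}=\sum_{G\in I}\ \sum_{l,l'\in G}\ \sum_{k\in J}\chi_h(l,k)\,\xi_l\,\xi'_{l'}\,\zeta_k\,M_{lk}M'_{l'k}.
\end{equation}
The terms with $l\ne l'$ carry no information. We admit them because they allow each group to be summed before the second tensor product is taken.

\begin{theorem}\label{thm:compute}
Let $r$ be constant. Given the sampled window sums, all $Z^h_{IJ}$ for one bit $h$ can be computed by the following matrix products, plus work linear in their input sizes:
\begin{enumerate}
\item[(a)] $2V/g_1$ products of shape $\sqrt D\times g_1\times\sqrt D$;
\item[(b)] $V/(g_1g_2)$ products of shape $D\times g_2\times D$;
\item[(c)] $W/g_3$ products of shape $D\times g_3\times D$;
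\item[(d)] one product of shape $V/(g_1g_2)\times D^2\times W/g_3$.
\end{enumerate}
\end{theorem}
\begin{proof}
The bit $\chi_h$ depends only on $l$ or only on $k$, so we absorb it into $\xi_l$ or $\zeta_k$. Since $r$ is even, $\bm v_l$ is the outer product of two vectors of dimension $\sqrt D$. Thus $\bm y_G=\sum_{l\in G}\xi_l\bm v_l$ is one product of type (a), and so is $\bm y'_G=\sum_{l\in G}\xi'_l\bm v'_l$. Next, $\bm Y_I=\sum_{G\in I}\bm y_G\otimes\bm y'_G$ is a product of type (b), and $\bm S_J=\sum_{k\in J}\zeta_k\,\bm u_k\otimes\bm u'_k$ is a product of type (c). Finally,
\[
\bm Y_I\cdot\bm S_J=\sum_{G\in I}\sum_{k\in J}\zeta_k(\bm y_G\cdot\bm u_k)(\bm y'_G\cdot\bm u'_k)=Z^h_{IJ},
\]
and all these inner products together form the product (d).
\end{proof}

\subsection{Matching position finding}
We next show that the term $(l^*,l^*,k^*)$ dominates its cell. Put
\[
\tau=(\rho/16)^{2r},\qquad\Gamma=(2\sigma^2)^r,\qquad\Delta=\frac gW+\frac{g_1g}{D^2}.
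\]

\begin{theorem}\label{thm:find}
Let $\bm x$ be $A$-flat, and suppose that
\begin{equation}\label{eq:cond}
d\ge2048\,r\sigma^2/\rho^2,\qquad\sqrt\Delta\le\tau^2/(400B\Gamma^2).
\end{equation}
Fix $m$, the anchor $b_{l^*}$ and a good frequency. Then Step 5 reads $(l^*,k^*)$ with probability at least $1/2$.
\end{theorem}
\begin{proof}
By Eq.~(\ref{eq:sample}), each of the $2r$ factors of $M_{l^*k^*}M'_{l^*k^*}$ has mean $F_{l^*k^*}$ and variance at most $\sigma^2/d$. By Chebyshev's inequality, all of them have modulus at least $\rho/16$, except with probability $512r\sigma^2/(d\rho^2)\le1/4$. In that case $|M_{l^*k^*}M'_{l^*k^*}|\ge\tau$.

Let $(I,J)$ be the cell containing $(l^*,k^*)$, and let $R^h$ be the sum (\ref{eq:Z}) without the term $(l^*,l^*,k^*)$. Put $f_{lk}=|F_{lk}|^2/\sigma^2$ and $\mu_{lk}=f_{lk}+1/D$. Theorem \ref{thm:down}(i) gives $\sum_kf_{lk}\le1$. Averaging over the offsets gives
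\[
\E|M_{lk}|^2\le\sigma^{2r}(f_{lk}+1/d)^r\le\Gamma(f_{lk}^r+d^{-r})\le\Gamma\mu_{lk},
\]
and the same bound holds for $M'_{lk}$. The sign products $\xi_l\xi'_{l'}\zeta_k$ are orthonormal, and the two families of offsets are independent. Hence
\begin{equation}\label{eq:noise}
\E|R^h|^2\le\Gamma^2\;\E\sum\mu_{lk}\mu_{l'k},
\end{equation}
where the sum is over the triples in Eq.~(\ref{eq:Z}) other than $(l^*,l^*,k^*)$. The mean on the right is over $J$ and the anchors $b_l$ with $l\ne l^*$, all of which are independent.

For $l\ne l^*$, Theorem \ref{thm:down}(ii) gives $\E f_{lk}\le2/W$. Since $D\le W$ and $f_{lk}\le1$,
\[
\E\mu_{lk}\le3/D,\qquad\E\mu_{lk}^2\le4/W+2/D^2 .
\]
There are four kinds of triples.
\begin{enumerate}
\item[$\bullet$] $l=l'=l^*$ and $k\ne k^*$. Each such $k$ lies in $J$ with probability at most $g_3/W$, and $\sum_{k<W}\mu_{l^*k}^2\le2+2W/D^2$. The contribution is at most $2g_3/W+2g_3/D^2$.
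\item[$\bullet$] $l=l'\ne l^*$. There are at most $g$ triples, contributing at most $4g/W+2g/D^2$.
\item[$\bullet$] Exactly one of $l,l'$ equals $l^*$. Since $\sum_{k\in J}\mu_{l^*k}\le1+g_3/D$, the contribution is at most $2g_1(3/D)(1+g_3/D)$.
\item[$\bullet$] $l\ne l'$, and neither equals $l^*$. There are at most $g_1g$ triples, and the two factors are independent. The contribution is at most $9g_1g/D^2$.
\end{enumerate}
Using $g_1/D\le\sqrt\Delta$ and $\Delta\le1$, the total is at most $19\Delta+6\sqrt\Delta\le25\sqrt\Delta$. Markov's inequality and Eqs.~(\ref{eq:cond}) and (\ref{eq:noise}) now give
\[
\Pr[|R^h|\ge\tau/2]\le100\,\Gamma^2\sqrt\Delta/\tau^2\le1/(4B).
\]
So with probability at least $1/2$, the main term has modulus at least $\tau$ and $|R^h|<\tau/2$ for all $h$. Then $|Z^h_{IJ}|\ge\tau/2$ holds exactly when $\chi_h(l^*,k^*)=1$.
\end{proof}

\subsection{Best matching position}
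Most cells return a meaningless address, and testing $p$ positions for each would be too costly. Step 6 therefore applies the median estimate to $Y_{lk}$, with $S=\sigma$, accuracy $\rho/32$ and failure probability $1/(4W)$. It uses $\lambda^{O(1)}$ fresh offsets, common to all anchors. The window sums at these offsets are computed once for every anchor, after which an address costs only $\lambda^{O(1)}$.

Step 8 applies the median estimate to $t_ix_{s+i}$ with $i$ uniform in $[0,K)$. Here $S=A$, the accuracy is $\rho/4$, and the failure probability is $N^{-3}$. Duplicates are first removed from $\mathcal C$ by sorting.

It remains to choose the parameters. Call a tuple $(e_p,e_W,e_V,e_D,e_1,e_2,e_3)$ of nonnegative reals \emph{admissible} if, with $e_g=e_1+e_2+e_3$,
\[
e_g<e_W\le e_V,\qquad0<e_D<e_W,\qquad e_1+e_g\le2e_D,
\]
and each of the following four numbers is at most $e_p$:
\begin{align*}
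T_a&=\omega(e_D/2,e_1,e_D/2)-e_1,& T_b&=\omega(e_D,e_2,e_D)-e_1-e_2,\\
T_c&=\omega(e_D,e_3,e_D)+e_W-e_3-e_V,& T_d&=\omega(e_V-e_1-e_2,\,2e_D,\,e_W-e_3)-e_V .
\end{align*}
These are the exponents of the products (a)--(d) per signal anchor. To such a tuple we associate
\[
\kappa=\frac{e_p+e_W}{e_p+e_W+e_V},\qquad\beta=\frac{e_W}{e_p+e_W}.
\]
Table \ref{tab:par} gives admissible tuples for the four pairs in Eq.~(\ref{eq:main}). Each entry follows by substitution in Eq.~(\ref{eq:mm}). For example, the last row uses $\omega(2,2,2)\le9/2$, $\omega(4,4,4)\le9$ and $\omega(72,8,9)\le81$. This is the row that needs groups of more than one vector.

\begin{table}[t]
\centering
\caption{Admissible tuples, with upper bounds on $T_a,\dots,T_d$.}\label{tab:par}
\medskip
\begin{tabular}{|cc|ccccccc|cccc|}
\hline
$\kappa$&$\beta$&$e_p$&$e_W$&$e_V$&$e_D$&$e_1$&$e_2$&$e_3$&$T_a$&$T_b$&$T_c$&$T_d$\\
\hline
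$3/5$&$2/3$&3&6&6&2&0&2&2&2&2.5&2.5&3\\
$1/2$&$0.71$&29&71&100&25&0&40&10&25&28.91&11&28.81\\
$9/25$&$25/34$&81&225&544&72&0&144&0&72&81&0&81\\
$2/15$&$3/4$&3&9&78&4&2&4&0&2.5&3&0&3\\
\hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:main}
Fix $\varepsilon>0$, and let $(\kappa,\beta)$ come from a fixed admissible tuple, for instance one in Table \ref{tab:par}. There is a randomized algorithm that takes $A$, $\rho$, an $A$-flat signal $\bm x$ and any template with $\sum_it_i^2\le K$, and always stops after
\[
\lambda^{O(1)}\,N\big/\min(K,N^\kappa)^{\beta-\varepsilon}
\]
operations. With probability at least $1-1/N$, its output contains every $s\in[0,N)$ with $|c(s)|\ge\rho$ and no $s$ with $|c(s)|<\rho/2$. The implied constant depends only on $\varepsilon$ and the tuple.
\end{theorem}
\begin{proof}
Let $n=\min(K,N^\kappa)^{1/(e_p+e_W)}$, so that
\[
n^{e_p+e_W}\le K,\qquad n^{e_p+e_W+e_V}\le N .
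\]
Choose a constant $\eta>0$ smaller than each of $e_W-e_g$, $e_W-e_D$ and $\varepsilon(e_p+e_W)/3$. Choose an even constant $r\ge(e_D+\eta)/\eta$. Let $C$ be a sufficiently large constant. If $n<\lambda^C$, we compute all values of $c$ by FFT, which is within the claimed cost. Assume from now on that $n\ge\lambda^C$.

Let $p,W,g_1,g_2,g_3$ be the largest powers of two not exceeding $n^{e_p},n^{e_W},n^{e_1},n^{e_2},n^{e_3}$, respectively. Let $d=\lceil n^{(e_D+\eta)/r}\rceil$. Then $D=\Theta(n^{e_D+\eta})$ and $d=O(n^\eta)$. The requirements $pW\le K$ and $\max(2,g_3,D)\le W$ hold. Moreover,
\[
V=\Theta(N/n^{e_p+e_W})=\Omega(n^{e_V}),\qquad W=O(V),\qquad\Delta=O(n^{-\eta}).
\]
The numbers $\sigma$, $1/\rho$, $1/\tau$, $\Gamma$ and $B$ are all $\lambda^{O(1)}$, with exponents independent of $C$. Thus Eq.~(\ref{eq:cond}) holds when $C$ is large.

We first bound the failure probability. Fix $m$ with $|c(m)|\ge\rho$ and consider one round. By Theorem \ref{thm:down}(iii), the frequency is good with probability at least $\rho/(4\sigma)$. Given this, Step 5 reads $(l^*,k^*)$ with probability at least $1/2$ by Theorem \ref{thm:find}. Also, except with probability $1/4$, the estimates in Step 6 are within $\rho/32$ for all $W$ pairs $(l^*,k)$.

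Suppose that both of these events occur. Then $(l^*,k^*)$ passes the test in Step 6. Every pair $(l^*,k)$ that passes has $|F_{l^*k}|\ge\rho/16$. By Theorem \ref{thm:down}(i) there are at most $256\sigma^2/\rho^2$ such pairs, so all of them are kept. By Eq.~(\ref{eq:near}), $m$ enters $\mathcal C$.

One round therefore finds $m$ with probability at least $\rho/(16\sigma)$, and all rounds miss it with probability at most $N^{-3}$. We take a union bound over $m$ and over the at most $N$ estimates in Step 8. The output is correct except with probability $2N^{-2}\le1/N$.

We now bound the cost of a round. The window sums for Steps 3 and 6 cost $\lambda^{O(1)}(V+W)dp$. For the products in Theorem \ref{thm:compute}, cut the dimensions involving $D$ into blocks, which loses a factor $O(n^{2\eta})$ relative to $D=n^{e_D}$. In product (d), also cut the rows into $O(V/n^{e_V})$ blocks of at most $\lceil n^{e_V-e_1-e_2}\rceil$ rows. The products then cost $O(Vn^{T_a+3\eta})$, $O(Vn^{T_b+3\eta})$, $O(n^{e_V+T_c+3\eta})$ and $O(Vn^{T_d+3\eta})$. By admissibility, each of these is $O(Vn^{e_p+3\eta})$. They are repeated for $B$ bits.

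The number of cells is the output size of (d), and Steps 5 and 6 spend $\lambda^{O(1)}$ per cell. Step 7 adds $\lambda^{O(1)}Vp$ positions, each of which costs $\lambda^{O(1)}$ in Step 8. There are $\lambda^{O(1)}$ rounds. The total is
\[
\lambda^{O(1)}Vn^{e_p+3\eta}\le\lambda^{O(1)}N/n^{e_W-3\eta},
\]
which is within the claimed bound by the choice of $\eta$.
\end{proof}

\subsection{Practical Applications}
We return to the synchronization problem of \cite{hlp}. The code $\bm x$ is uniform in $\{1,-1\}^N$, and the template is a segment of it starting at an unknown position $m$. We allow errors in the template and Gaussian noise in the signal.

\begin{theorem}\label{thm:binary}
Fix $0<\rho\le1$, $\nu\ge0$, $\varepsilon>0$ and a pair $(\kappa,\beta)$ from Eq.~(\ref{eq:main}). Let $\bm x$ be uniform in $\{1,-1\}^N$. Let the observed signal be $\bm x+\bm w$, where $\bm w$ is independent of $\bm x$ and has independent $\mathcal N(0,\nu^2)$ entries. For any fixed $m$, let $\bm t$ be obtained from $[x_m,\dots,x_{m+K-1}]$ by flipping at most $(1-\rho)K/2$ entries. Each of the following is achieved with probability $1-O(1/N)$ at cost $(\log N)^{O(1)}N/\min(K,N^\kappa)^{\beta-\varepsilon}$.
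\begin{enumerate}
\item[(i)] If the flips are independent of $\bm x$ and $\bm w$, and $K\ge864(1+\nu^2)\rho^{-2}\ln N$, the output is exactly $\{m\}$.
\item[(ii)] If $\nu=0$ and the flips depend arbitrarily on $\bm x$, the output contains $m$, and all its positions satisfy $|c(s)|\ge\rho/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first show that the observed signal is $A$-flat with $A=28\sqrt{(1+\nu^2)\ln N}$, with probability at least $1-1/N$. Its entries are independent and subgaussian with variance proxy $1+\nu^2$. Put $A_0=\sqrt{28(1+\nu^2)\ln N}$. Fix $b$, $\theta$ and $\ell\le N$. Bounding the real and imaginary parts separately shows that the sum in Eq.~(\ref{eq:flat}) exceeds $A_0\sqrt\ell$ in modulus with probability at most $4N^{-7}$.

Take a union bound over $b\in[0,N)$, over $\ell\le N$ and over the $N^2$ multiples of $2\pi/N^2$ in $[0,2\pi)$. The failure probability is at most $4N^{-3}\le1/N$. The case $\ell=1$ bounds all entries by $A_0$. Rounding an arbitrary $\theta$ to the grid therefore changes the sum by at most $A_0\pi\ell^2/(2N^2)\le2A_0$. This gives the bound $3A_0\sqrt\ell$ for all $\theta$ and $\ell\le N$. A window of length at most $3N$ splits into at most three such windows, and $3\sqrt3A_0\le A$.

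Thus $\lambda=(\log N)^{O(1)}$. In case (ii) we have $c(m)\ge\rho$, and Theorem \ref{thm:main} gives the claim.

In case (i), condition on the flips and write $t_i=\varphi_ix_{m+i}$ with fixed signs $\varphi_i$. For $s\not\equiv m$, the pairs $\{m+i,s+i\}$, $0\le i<K$, form a loopless multigraph on $\mathbb Z_N$ of maximum degree two. Its edges split into three matchings. Within one matching, the products $\varphi_ix_{m+i}x_{s+i}$ are independent uniform signs. Hoeffding's inequality gives
\begin{equation}\label{eq:side}
\Pr\Big[\Big|\sum_it_ix_{s+i}\Big|\ge\rho K/4\Big]\le6\ex{-\rho^2K/288}\le6N^{-3}.
\end{equation}
Given $\bm t$, the noise adds a $\mathcal N(0,\nu^2/K)$ variable to each $c(s)$. It has modulus below $\rho/8$ except with probability $2N^{-6}$. So with probability $1-O(N^{-2})$ we have $c(m)\ge7\rho/8$, and $|c(s)|<3\rho/8$ for all $s\not\equiv m$. Apply Theorem \ref{thm:main} with threshold $3\rho/4$.
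\end{proof}

When the noise is weak, the window sums can be passed to a hashing method instead. We use the following consequence of spherical locality-sensitive hashing \cite{ar,alrw}. Fix $0<\alpha'<\alpha<1$ and $\eta>0$. Suppose that two sets of $V$ and $W$ unit vectors in $\mathbb R^d$ contain a pair, one vector from each set, with inner product at least $\alpha$. Then a pair with inner product at least $\alpha'$ can be found with probability $2/3$ at cost
\begin{equation}\label{eq:lsh}
d^{O(1)}(V+W)\,W^{\gamma+\eta},\qquad\gamma=\frac{(1-\alpha)(1+\alpha')}{(1+\alpha)(1-\alpha')} .
\end{equation}

\begin{theorem}\label{thm:weak}
Fix $0<\rho\le1$ and $\varepsilon>0$. Let $\bm x$ be uniform in $\{1,-1\}^N$. Let $\bm t$ be obtained from $[x_m,\dots,x_{m+K-1}]$ by flipping each entry independently with probability $(1-\rho)/2$, and let $K\ge864\rho^{-2}\ln N$. Then $m$ can be found with probability $1-O(1/N)$ at cost
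\[
(\log N)^{O(1)}\,N\big/\min\big(K,N^{2/(3+\rho)}\big)^{(1+\rho)/2-\varepsilon}.
\]
\end{theorem}
\begin{proof}
By Hoeffding's inequality and Eq.~(\ref{eq:side}), with probability $1-O(1/N)$ we have $c(m)\ge0.9\rho$ and $|c(s)|<\rho/4$ for all $s\not\equiv m$. Let $n=\min(K,N^{2/(3+\rho)})$ and $d=\lceil\ln^2N\rceil$. If $n<16d^2$, use the FFT.

Otherwise, fix a small constant $\eta<\rho/5$. Put $L=\lfloor n/2\rfloor$, $p=\lceil n^{(1-\rho)/2}\rceil$ and $z=\max(1,\lfloor\eta p\rfloor)$. Then $L+dp\le K$. For the multiples $a$ of $z$ in $[0,L)$ and the multiples $b$ of $L$ in $[0,N+L)$, define
\[
\bm u_a=\frac1{\sqrt{dp}}\Big(\sum_{j<p}t_{a+ip+j}\Big)_{i<d},\qquad
\bm v_b=\frac1{\sqrt{dp}}\Big(\sum_{j<p}x_{b+ip+j}\Big)_{i<d}.
\]
There are $W=O(n^{(1+\rho)/2})$ vectors $\bm u_a$ and $V=O(N/n)$ vectors $\bm v_b$. The choice of $n$ gives $W=O(N/n)$.

If $b-a$ has cyclic distance at least $p$ from $m$, then $\E[\bm u_a\cdot\bm v_b]=0$. Let $b$ be the first multiple of $L$ with $b\ge m$, and let $a=z\lfloor(b-m)/z\rfloor$. For this pair $0\le b-a-m\le\eta p$, so $\E[\bm u_a\cdot\bm v_b]\ge\rho(1-\eta)$.

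Each inner product is an average of $d$ terms. Each term is a product of two normalized sums of $p$ independent signs, so it has subexponential norm $O(1)$. A window belonging to one vector meets at most two windows belonging to the other. Each term therefore shares variables with at most four others, and the terms split into five classes of independent terms. By Bernstein's inequality, a deviation of $\eta$ from the mean has probability $O(\ex{-\Omega(\eta^2d)})$. The same holds for the squared norms, whose mean is $1$.

Normalize the vectors. With probability $1-O(1/N)$, one pair has inner product at least $\rho-3\eta$, while every pair with $b-a$ at cyclic distance at least $p$ from $m$ has inner product below $2\eta$. Apply Eq.~(\ref{eq:lsh}) with $\alpha=\rho-3\eta$ and $\alpha'=2\eta$, repeating $O(\log N)$ times. The pair found locates $m$ up to distance $p$. Estimate $|c(s)|$ to within $\rho/4$ at these $O(p)$ positions, and return the position with the largest estimate.

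The cost is $(\log N)^{O(1)}(N/n)(p+W^{\gamma+\eta})$. As $\eta\to0$, the exponent $\gamma$ tends to $(1-\rho)/(1+\rho)$. Both terms in the last factor are thus $O(n^{(1-\rho)/2+\varepsilon})$ for small $\eta$.
\end{proof}

\section{Comparison of Computation Costs}\label{sec:compare}
Our results are asymptotic, and we report no simulations. Table \ref{tab:cmp} compares the exponents that do not depend on the noise level. Earlier methods are given the benefit of $\omega\le9/4$.

\begin{table}[h]
\centering
\caption{Exponent of $N$ in the total cost, omitting $\varepsilon$.}\label{tab:cmp}
\medskip
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$K$&$N^{0.1}$&$N^{0.3}$&$N^{0.51}$&$N^{0.6}$&$N^{0.8}$&$N$\\
\hline
Aliasing \cite{hlp}, exact template&--&--&1&1&1&1\\
Correlated pairs \cite{kkk,alman}, in batches&0.950&0.850&0.750&0.750&0.750&0.750\\
Folding and sampling \cite{ahik}&0.960&0.880&0.796&0.760&0.680&0.600\\
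Theorem \ref{thm:binary}&0.925&0.780&0.645&0.600&0.600&0.600\\
\hline
\end{tabular}
\end{table}

The gain does not come from the recent matrix multiplication bounds. Let $\bar\omega\in[2,3]$ be any upper bound on $\omega$. The first row of Table \ref{tab:par} remains admissible with $e_p=4\bar\omega-6$, because $T_a=2$, $T_b=T_c\le2\bar\omega-2$ and $T_d\le4\bar\omega-6$. Theorem \ref{thm:main} then gives
\[
N/K^{3/(2\bar\omega)}+N^{2\bar\omega/(2\bar\omega+3)},
\]
whereas \cite{ahik} gives $N/K^{3/(2\bar\omega+3)}$. In particular, schoolbook matrix multiplication already yields $N/\sqrt K+N^{2/3}$.

For weak noise, hashing has $f=2/(1+\rho)$, and the bound of \cite{ahik} becomes $N/K^{(1+\rho)/(3+\rho)}$. Theorem \ref{thm:weak} is polynomially smaller whenever $K=N^a$ with $0<a<1$.

Three limitations should be noted. First, at $K=N$ we only match the exponent obtained from \cite{ahik}, although under a more general noise model. Second, we reduce the total number of operations, and the number of multiplications alone can exceed the $O(K\log K)$ of \cite{hlp}. Third, for fixed $\rho$ and very short templates, near-neighbor tables of size $K^{O(1/\rho^2)}$ \cite{kor} become affordable and bring the cost close to $N/K$. The exponent $3/4$ is an improvement when the noise is too strong for such tables.

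\section{Conclusions and Future Work}\label{sec:conclu}
For spectrally flat signals, including random binary ones, all correlation peaks of constant height can be found at cost about $N/K^{2/3}+N^{3/5}$, and faster for shorter templates. Compared with \cite{hlp}, the total cost is sublinear for polynomially long templates, any constant error rate below $1/2$ is allowed, and for errors independent of the signal the required template size falls from about $\sqrt{N\log N}$ to order $\log N$. It remains open whether the cost $N/K+\sqrt N$, known for exact matching, can be approached at every constant noise level.

\end{document}
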